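# The Cost of Rounding in Transductive Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine the *cost of rounding* in transductive experimental design. Given probes $\mathcal X\subset\mathbb R^d$, a set $\mathcal Y$ of $m$ directions, and a fractional allocation of $T\ge d$ measurements, this is the number of extra measurements an integer allocation needs in order to match the largest variance over $\mathcal Y$. The algorithm of Fiez, Jain, Jamieson and Ratliff pays this cost in every round, using procedures whose guarantees ignore $m$. We show that in the worst case it equals
$$\Theta\Big(d\sqrt{\min\{\log(2+m/d),\ d,\ T/d\}}\Big).$$
This gives the optimal order of the rounding threshold $r(\epsilon)$ in their sample complexity, for all $d$, $m$ and $\epsilon$. We also show that neither adaptivity nor a different estimator avoids the cost. On some linear bandits with $K\le 2^d$ arms, every $\delta$-PAC algorithm needs $\Omega(d\sqrt{\log(2+K/d)})$ samples beyond the information-theoretic bound when $\delta$ is small.

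## 1 Introduction

In compound screening or materials testing, a measurement is often accurate but expensive, and the budget is a modest multiple of the number of unknowns. The transductive linear bandit of Fiez et al. [7] models such experiments. Each probe $x\in\mathcal X$ returns $x^\top\theta^*$ plus noise, and the aim is to find the item $z\in\mathcal Z$ that maximizes $z^\top\theta^*$.

Their lower bound and their algorithm, RAGE, both rest on a convex program that spreads the budget over the probes so as to minimize the largest variance over a set $\mathcal Y$ of differences between items. The solution is fractional and must be rounded. What this costs depends on $\mathcal Y$.

1. **One direction.** By Elfving's theorem some optimal allocation uses at most $d$ probes [18]. Rounding up costs at most $d$ measurements.
2. **All directions.** Preserving every variance up to a factor $1+\epsilon$ is possible with a budget of order $d/\epsilon^2$ [1]. In high dimension this budget is necessary [17].
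3. **Finitely many directions.** This is the case that bandit algorithms face. In [7] it is handled by procedures built for the second case, which need a budget $r(\epsilon)$ of order $d/\epsilon^2$ or $d^2/\epsilon$.

One might hope that the third case behaves like the first, or that rounding is an artifact of least squares which a better algorithm would avoid. We show that both hopes fail, and by how much.

### 1.1 Contributions

Our results are expressed through the quantity
$$H(d,m,T):=d\sqrt{\min\{\log(2+m/d),\ d,\ T/d\}}.$$

1. In Section 2 we construct $m$ directions for which rounding costs $\Omega(H)$ measurements (Theorem 1). We turn them into linear bandits with $\mathcal X=\mathcal Z$ on which every $\delta$-PAC algorithm pays this cost (Theorem 2).
2. In Section 3 we show that $O(H)$ extra measurements always suffice (Theorem 3). This determines $r(\epsilon)$ (Corollary 1) and shows that Theorem 2 is tight (Proposition 1). The proof extends Banaszczyk's vector balancing theorem to sets of small Gaussian measure.
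3. In Section 4 we compare these bounds with earlier work.

### 1.2 Notation

An *allocation* is a vector $\pi\in\mathbb R_{\ge0}^{\mathcal X}$. Its size is $|\pi|=\sum_x\pi_x$ and its design matrix is $A(\pi)=\sum_x\pi_xxx^\top$. The letter $s$ denotes an integer allocation, and $\mathbf 1_x$ is a single measurement of $x$.

For $A\succeq0$, let $\|y\|_{A^{-1}}^2=\sup_v(2v^\top y-v^\top Av)$. This is $y^\top A^{-1}y$ when $A$ is invertible, and is infinite outside the range of $A$. We write
$$f_{\mathcal Y}(\pi)=\max_{y\in\mathcal Y}\|y\|^2_{A(\pi)^{-1}}.$$
Probe sets are finite and span $\mathbb R^d$. Norms without a subscript are Euclidean or operator norms. The standard Gaussian measure is $\gamma$. The letters $c,C$ denote positive universal constants that may change from line to line.

## 2 The Rounding Problem

**Definition 1** (after [7, Appendix B]). The *rounding threshold* $r(d,m,\epsilon)$ is the least integer $r$ with the following property. For all $\mathcal X,\mathcal Y\subset\mathbb R^d$ with $|\mathcal Y|\le m$, every distribution $\lambda$ on $\mathcal X$ and every integer $N\ge r$, some $s$ of size $N$ satisfies $f_{\mathcal Y}(s)\le(1+\epsilon)f_{\mathcal Y}(\lambda)/N$.

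Equivalently, every allocation of size $T=N/(1+\epsilon)$ must be matched with at most $\epsilon T$ extra measurements. We therefore count extra measurements directly.

### 2.1 Lower bounds

**Theorem 1.** *Let $d\ge2$, $m\ge1$ and $T\ge d$. There are sets $\mathcal X,\mathcal Y\subset\mathbb R^d$ with $|\mathcal Y|\le m$ and $|\mathcal X|+|\mathcal Y|\le\max\{m,d+1\}$, and an allocation $\pi$ of size $T$ with $f_{\mathcal Y}(\pi)=1$, such that every integer allocation $s$ with $f_{\mathcal Y}(s)\le1$ satisfies*
$$|s|\ge T+cH(d,m,T).$$

The proof is in Appendix C. It splits the coordinates into blocks of size $p\approx(H/d)^2$. Within a block, integer allocations confine the off-diagonal entries of the design matrix to a lattice. A set of $2^p$ directions forces the rounding error into a convex body, and a volume argument shows that this body misses the shifted lattice unless order $p^{3/2}$ measurements are added.

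**Adaptive algorithms.** Let the noise be $\mathcal N(0,1)$ and let $z_*$ be the best item. An algorithm with stopping time $\tau$ is *$\delta$-PAC* if it returns $z_*$ with probability at least $1-\delta$ for every $\theta^*\in\mathbb R^d$ with a unique best item. Define
$$\psi^*=\min_{|\lambda|=1}\max_{z\ne z_*}\frac{\|z_*-z\|^2_{A(\lambda)^{-1}}}{((z_*-z)^\top\theta^*)^2}.$$
Fiez et al. prove a lower bound of order $\psi^*\log(1/\delta)$. For a fixed linear bandit and $\delta\to0$, the optimal expected sample complexity is $(2+o(1))\psi^*\log(1/\delta)$ [6, 10]. The next theorem bounds from below the term that must be added to this expression.

**Theorem 2.** *Let $d\ge3$, $K\ge d+1$, $T\ge2d$ and $H=H(d,K,T)$. There are a set $\mathcal X=\mathcal Z\subset\mathbb R^d$ of at most $K$ arms and a vector $\theta_0$ with the following property. If $\log(1/\delta)\ge C(T^3/H^2)\log K$ and $\theta^*=\sqrt{2\log(1/\delta)}\,\theta_0$, then*
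$$2\psi^*\log(1/\delta)\le T,$$
*while every $\delta$-PAC algorithm satisfies*
$$\mathbb E_{\theta^*}[\tau]\ge T+cH.$$
*Moreover, $\mathbb P_{\theta^*}(\tau\ge T+cH)\to1$ as $\delta\to0$, uniformly over such algorithms.*

The proof is in Appendix D. For example, take $K=d^2$ and $T=2d\log d$. The excess is then of order $d\sqrt{\log d}$, and it appears once $\log(1/\delta)\ge Cd\log^3d$. Statistical correction terms such as $\psi^*\log|\mathcal Z|$ or $\psi^*\sqrt{d\log(1/\delta)}$ cannot account for it, because on these instances they vanish as $\delta\to0$.

### 2.2 Review of spectral rounding

Lau, Wang and Zhou [14, Theorem 1.1 and Section 3.1] show that for every distribution $\lambda$ and integer $N\ge d$, some $s$ of size $N$ has $A(s)\succeq(\sqrt N-\sqrt{d-1})^2A(\lambda)$. Hence every allocation $\pi$ admits an $s$ with
$$A(s)\succeq A(\pi),\qquad |s|\le|\pi|+2\sqrt{d|\pi|}+d+1.\tag{1}$$
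This is cheap when $|\pi|$ is close to $d$. Our procedure uses it only on a small remainder.

## 3 Optimal Rounding for Transductive Designs

Algorithm 1 scales the allocation up until it is essentially integral, and then halves it repeatedly. Each halving adds a correcting allocation of size $3dD$. The measurements to keep are chosen so that, in each direction of $\mathcal Y$, the correction outweighs the error.

> **Algorithm 1: Round$(\pi,\mathcal Y)$**
>
> Choose $k$ with $2^k\ge|\mathcal X|$. Let $s\gets\lceil2^k\pi\rceil$ and $D\gets C_1\sqrt{\log(2+|\mathcal Y|/d)}$, where $C_1$ is a large constant.
>
> **Repeat** $k$ times:
> 1. List the measurements of $s$ as $x_1,\dots,x_n$, and let $A\gets A(s)/2$.
> 2. Let $\mu\gets d\lambda_G+\sum_i\|x_i\|^2_{A^{-1}}\mathbf 1_{x_i}$, where $\lambda_G$ is a $G$-optimal design on $\{x_i\}$.
> 3. Choose $\xi\in[-1,1]^n$ as in Claim 3 of Appendix A.
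> 4. Round $D\mu+\sum_{i:|\xi_i|<1}\frac{1+\xi_i}2\mathbf 1_{x_i}$ by (1). Let $s$ be the result plus $\sum_{i:\xi_i=1}\mathbf 1_{x_i}$.
>
> **Output:** $s$

**Theorem 3.** *Let $d\ge2$, $|\mathcal Y|\le m$, and let $\pi$ have size $T\ge d$. There is an integer allocation $s$ with $|s|\le T+CH(d,m,T)$ and*
$$\|y\|_{A(s)^{-1}}\le\|y\|_{A(\pi)^{-1}}\quad\text{for every }y\in\mathcal Y.$$

The proof is in Appendix A. Algorithm 1 supplies the first term of the minimum in $H$, and the other two follow quickly from (1). Step 3 rests on the following lemma, proved in Appendix B. It is an existence statement, and we do not claim that Algorithm 1 runs in polynomial time.

**Lemma 1.** *Let $\mathcal C$ be a compact convex set with $\mathcal C=-\mathcal C$ and $\gamma(\mathcal C)\ge e^{-k}$. Let $u_1,\dots,u_n$ have norm at most $1/201$. Then some $\xi\in[-1,1]^n$ satisfies $\sum_i\xi_iu_i\in\mathcal C$ and has at most $401k$ entries outside $\{\pm1\}$.*

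### 3.1 Interpreting the bounds

Theorems 1 and 3 together determine the rounding threshold.

**Corollary 1.** *For $d\ge2$, $m\ge1$ and $0<\epsilon\le1$,*
$$r(d,m,\epsilon)=\Theta\Big(\frac d\epsilon\min\Big\{\sqrt{\log(2+m/d)},\ \sqrt d,\ \frac1\epsilon\Big\}\Big).$$

Thus $O(d)$ directions are no harder than one. The order $d/\epsilon^2$ used in [7] is needed only when both $d$ and $\log(2+m/d)$ are at least of order $1/\epsilon^2$.

RAGE rounds for the set of differences of $\mathcal Z$, which has at most $|\mathcal Z|^2$ elements. Conversely, by the triangle inequality, the differences of $\mathcal Z=\{\pm y/2:y\in\mathcal Y\}$ give the same objective as $\mathcal Y$. So for $|\mathcal Z|\ge d^2$, the best threshold available to RAGE has order
$$\frac d\epsilon\min\big\{\sqrt{\log|\mathcal Z|},\ \sqrt d,\ 1/\epsilon\big\}.$$

In the limit $\delta\to0$ of Theorem 2, a single algorithm attains the lower bound without knowing $\theta_0$.

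**Proposition 1.** *There is a $\delta$-PAC algorithm with the following property. Fix $d\ge2$, sets $\mathcal X,\mathcal Z\subset\mathbb R^d$, and $\theta_0$ with a unique best item. Let $\theta^*=\sqrt{2\log(1/\delta)}\,\theta_0$ and $T=\max\{d,2\psi^*\log(1/\delta)\}$, which does not depend on $\delta$. Then*
$$\mathbb P_{\theta^*}\big(\tau\le T+CH(d,|\mathcal Z|,T)\big)\to1\quad\text{as }\delta\to0.$$

Both statements are proved in Appendix E.

## 4 Related Work

Rounding is a classical topic in experimental design. We know of no published tight bound in terms of the number of directions. The closest results are the following.

- **Pukelsheim [18] and Allen-Zhu et al. [1]** give the two procedures used in [7], with thresholds $O(d^2/\epsilon)$ and $O(d/\epsilon^2)$. Lau et al. [14] sharpen the second. For polynomially many directions, Corollary 1 gives $O(d\sqrt{\log d}/\epsilon)$.

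- **Nikolov et al. [17]** show that the average variance can be rounded with budget $O(d/\epsilon)$, while $E$-optimal design needs $\Omega(d/\epsilon^2)$. Bartel [4] bounds from below the number of points in two-sided spectral approximations, using the edge vectors of a complete graph, which resemble our probes. These lower bounds require accuracy in every direction. Theorem 1 covers every number of directions and every budget $T\ge d$.

- **Tao et al. [21] and Camilleri et al. [5]** avoid rounding by drawing probes at random and changing the estimator. Their guarantees rely on a bound on the mean rewards. Theorem 2 has large means, which the model of [7] allows, and shows that no estimator can then remove the cost.

- **Katz-Samuels et al. [12]** replace the union bound in RAGE by a Gaussian width, and observe that an additive term of order $d$ is often necessary. Theorem 2 shows that when the leading constant is sharp, the additive term must also grow with the number of arms.

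Our proofs borrow several ideas.

- Rounding by repeated halving, and lower bounds by volume, come from discrepancy theory [15].
- Lemma 1 uses the set operation of Banaszczyk [3]. It interpolates between his theorem, for sets of measure $1/2$, and the partial coloring lemma [8], for sets of measure $e^{-cn}$.
- Appending coordinate vectors to the vectors being balanced is a device of Harshaw et al. [9].
- The operator norm body in Lemma 2 was studied by Reis and Rothvoss [19]. We deduce the estimate we need from Marcus, Spielman and Srivastava [16].
- Aubrun and Szarek [2] showed that exponentially many constraints approximate the positive semidefinite matrices of trace one up to a constant. Our explicit substitute uses Krivine's sine transform [13].

## 5 Conclusion

We have determined the cost of rounding a transductive design up to universal constants, and shown that every algorithm pays it at high confidence and high signal-to-noise ratio. For constant $\epsilon$ the threshold remains $\Theta(d)$, so the effect matters when one seeks a sharp leading constant. It remains open whether Theorem 3 can be made efficient, and how the rounding cost combines with the statistical terms at moderate confidence.

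## A Proof of Theorem 3

We use two facts about a centered Gaussian vector and closed, origin-symmetric convex sets.

- *Anderson's inequality:* adding an independent Gaussian vector cannot increase the probability of such a set.
- *The Gaussian correlation inequality* [20]: the probability of an intersection of such sets is at least the product of their probabilities.

We first estimate the Gaussian measure of an operator norm ball. We then analyze one halving, and finally sum over the halvings.

**Lemma 2.** *Let $v_1,\dots,v_n\in\mathbb R^d$ satisfy $\sum_iv_iv_i^\top\preceq I$ and $\|v_i\|^2\le\beta$, with $\beta>0$. For independent standard Gaussians $g_i$,*
$$\mathbb P\Big(\Big\|\sum_ig_iv_iv_i^\top\Big\|\le6\sqrt\beta\Big)\ge4^{-d}.$$

*Proof.* By Anderson's inequality we may add short vectors until $\sum_iv_iv_i^\top=I$.

We use the following from [16, Theorem 4.1, Corollary 4.4, Theorem 5.1]. For independent, finitely supported random vectors $w_i$, the polynomial $\mathbb E\det(tI-\sum_iw_iw_i^\top)$ is real-rooted. If also $\sum_i\mathbb Ew_iw_i^\top=I$ and $\mathbb E\|w_i\|^2\le\beta'$, then its roots are at most $(1+\sqrt{\beta'})^2$.

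Let $\varepsilon_i$ be independent uniform signs and $S=\sum_i\varepsilon_iv_iv_i^\top$. Put $w_i=\sqrt2(v_i,0)$ if $\varepsilon_i=1$, and $w_i=\sqrt2(0,v_i)$ otherwise. Then $\sum_iw_iw_i^\top=(I+S)\oplus(I-S)$. Let $p_j$ be the expected characteristic polynomial of this matrix given $\varepsilon_1,\dots,\varepsilon_j$.

The roots of $p_0$ are at most $1+a$, where $a=2\sqrt{2\beta}+2\beta$. Fix $t=1+2a$, so that $p_0(t)\ge a^{2d}$. Call a polynomial *good* if all its roots are below $t$.

Suppose that $p_j$ is good and $p_{j+1}$ is not. Every convex combination of the two is real-rooted, since it arises by biasing $\varepsilon_{j+1}$. By continuity, one of these combinations vanishes at $t$. As $p_j(t)>0$, this forces $p_{j+1}(t)\le0$. It follows that $p_j(t)\mathbf 1\{p_0,\dots,p_j\text{ good}\}$ is a submartingale.

If $p_n$ is good, then $\|S\|<2a$ and $p_n(t)=\det(4a^2I-S^2)\le(2a)^{2d}$. Therefore $\mathbb P(\|S\|<2a)\ge4^{-d}$.

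Apply this to $J$ copies of each $v_i/\sqrt J$, and multiply the resulting sum by $\sqrt J$. The bound on its norm becomes $4\sqrt{2\beta}+4\beta/\sqrt J$, which is below $6\sqrt\beta$ for large $J$. The central limit theorem completes the proof. ∎

**Lemma 3.** *Let $\ell=\log(2+m/d)$. For every integer allocation $s$ there is an integer allocation $s'$ with $|s'|\le|s|/2+Cd\sqrt\ell$ and $\|y\|_{A(s')^{-1}}\le\|y\|_{A(s/2)^{-1}}$ for all $y\in\mathcal Y$.*

*Proof.* Take $x_1,\dots,x_n$, $A$ and $\mu$ as in Algorithm 1, and let $D=C_1\sqrt\ell$. Directions that are zero or lie outside the span of the $x_i$ impose no condition. We work inside this span. All estimates below remain valid if its dimension is less than $d$.

Since $\sum_i\|x_i\|^2_{A^{-1}}\le2d$, we have $|\mu|\le3d$. Change coordinates so that $A(\mu)=I$, which preserves all variances. The Kiefer–Wolfowitz theorem [18] gives $\|x_i\|^2_{A(\lambda_G)^{-1}}\le d$. The two parts of $\mu$ therefore ensure that
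$$\|x_i\|\le1,\qquad\sum_i\|x_i\|^2_{A^{-1}}\,x_ix_i^\top\preceq I.\tag{2}$$
Let $B=A+DI$, and rescale each $y$ so that $u_y=B^{-1}y$ is a unit vector.

Set $\omega=300$, $\beta=(12\omega)^{-2}$ and $v_i=A^{-1/2}x_i/\sqrt2$. Then $\sum_iv_iv_i^\top=I$, so the set $\mathcal I=\{i:\|v_i\|^2\le\beta\}$ omits at most $d/\beta$ indices. For $\xi\in\mathbb R^{\mathcal I}$, let $E=E(\xi)=\frac12\sum_{i\in\mathcal I}\xi_ix_ix_i^\top$. Consider the conditions
$$\|A^{-1/2}EA^{-1/2}\|\le\tfrac12,\tag{3}$$
$$|u_y^\top Eu_y|\le D/2\quad\text{and}\quad\|B^{-1/2}Eu_y\|^2\le D/4.\tag{4}$$
Each defines a closed symmetric convex set of vectors $\xi$.

Let $V$ have columns $\mathrm{vec}(x_ix_i^\top)$ for $i\in\mathcal I$, and let $\zeta\sim\mathcal N(0,\omega^2(I+V^\top V)^{-1})$. Since $V(I+V^\top V)^{-1}V^\top\preceq I$, every matrix $M$ satisfies
$$\mathrm{Var}\,\langle M,E(\zeta)\rangle\le\omega^2\|M\|_F^2/4.\tag{5}$$
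We also have $\mathrm{Cov}(\zeta)\preceq\omega^2I$.

*Claim 1: $\zeta$ satisfies (3) with probability at least $4^{-d}$.*

**Proof.** The matrix in (3) is $\sum_{i\in\mathcal I}\zeta_iv_iv_i^\top$. By Anderson's inequality it suffices to treat $\omega g$ in place of $\zeta$, where $g$ is standard Gaussian. Since $6\omega\sqrt\beta=1/2$, Lemma 2 applies. ∎

*Claim 2: If $C_1$ is large enough, then for each $y$, $\zeta$ satisfies (4) with probability at least $e^{-2d/m}$.*

**Proof.** Write $u=u_y$. By (5), the first inequality in (4) fails with probability at most $e^{-D^2/(2\omega^2)}$.

For the second, consider the Gaussian vector $W=B^{-1/2}E(\zeta)u$. By (2) and $B\succeq A$,
$$\mathbb E\|W\|^2\le\frac{\omega^2}4\sum_i(x_i^\top u)^2\|x_i\|^2_{A^{-1}}\le\frac{\omega^2}4.$$
By (5) and $B\succeq DI$, the variance of $W$ along any unit vector is at most $\omega^2/(4D)$. If $D\ge4\omega^2$, Gaussian concentration gives
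$$\mathbb P\big(\|W\|>\sqrt D/2\big)\le\mathbb P\big(\|W\|>\mathbb E\|W\|+\sqrt D/4\big)\le e^{-D^2/(8\omega^2)}.$$
Since $\ell\ge\log2$, a universal $C_1$ ensures both $D\ge4\omega^2$ and $2e^{-D^2/(8\omega^2)}\le e^{-\ell}$. Finally, $1-e^{-\ell}\ge\exp(-2e^{-\ell})\ge e^{-2d/m}$. ∎

*Claim 3: There is $\xi\in[-1,1]^n$, vanishing outside $\mathcal I$, that satisfies (3), satisfies (4) for all $y$, has $\sum_i\xi_i\le0$, and has at most $Cd$ entries outside $\{\pm1\}$.*

**Proof.** By the correlation inequality, $\zeta$ meets all the conditions (3) and (4) with probability at least $4^{-d}e^{-2d}$. Intersecting with a large ball gives a compact symmetric convex set of probability at least $e^{-4d}$.

The matrix $U=\omega^{-1}(I+V^\top V)^{1/2}$ maps $\zeta$ to a standard Gaussian vector. By (2), its columns have norm at most $\sqrt2/\omega<1/201$. Apply Lemma 1 to these columns and to the image of the set under $U$. Extend the resulting vector by zeros outside $\mathcal I$, and negate it if its sum is positive. ∎

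We now show that this $\xi$ works. The allocation $\pi'=D\mu+\sum_i\frac{1+\xi_i}2\mathbf 1_{x_i}$ has size at most $n/2+3dD$. Its design matrix is $M=B+E$, and (3) gives $M\succeq B/2$. With $u=u_y$ we have $y=Mu-Eu$, so by (4),
$$\|y\|^2_{M^{-1}}=u^\top Bu-u^\top Eu+\|Eu\|^2_{M^{-1}}\le u^\top Bu+D.$$
On the other hand,
$$\|y\|^2_{A^{-1}}\ge2u^\top y-u^\top Au=u^\top Bu+D.$$
Thus $\pi'$ is at least as good as $s/2$ in every direction of $\mathcal Y$. The part of $\pi'$ rounded in Step 4 has size $O(dD)$, so (1) adds $O(dD)$ further measurements. This proves Lemma 3. ∎

To prove the theorem, apply Lemma 3 repeatedly, $k$ times in all, starting from $\lceil2^k\pi\rceil$. The output $s$ satisfies
$$\|y\|^2_{A(s)^{-1}}\le2^k\|y\|^2_{A(\lceil2^k\pi\rceil)^{-1}}\le\|y\|^2_{A(\pi)^{-1}}.$$
Its size is at most $T+1+Cd\sqrt\ell\,(1+\frac12+\frac14+\cdots)=T+O(d\sqrt\ell)$.

Applying (1) directly to $\pi$ costs $O(\sqrt{dT})$ instead. Lastly, by Carathéodory's theorem some allocation with the same size and design matrix as $\pi$ uses at most $d(d+1)/2+1\le d^2$ probes. Keeping its integer part and applying (1) to the remainder costs $O(d^{3/2})$. The best of the three options proves the theorem. ∎

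## B Proof of Lemma 1

Fix $u$ with $t=\|u\|\in(0,1/201]$, and a compact symmetric convex set $\mathcal C$ of positive measure. Slice $\mathcal C$ into segments parallel to $u$. For $z\in\mathcal C$, let $a(z)$ be half the length of the segment through $z$. The function $a$ is concave and even. Put $\mathcal C_b=\{z\in\mathcal C:a(z)\ge b\}$ and define
$$\mathcal C^+=\mathcal C+[-u,u],\qquad\mathcal C^*=\mathcal C_t+[-u,u].$$
Both sets are compact, symmetric and convex. The second is Banaszczyk's construction [3], and it satisfies $\mathcal C^*\subset(\mathcal C+u)\cup(\mathcal C-u)$.

*Claim: Either $\gamma(\mathcal C^*)\ge\gamma(\mathcal C)$ or $\gamma(\mathcal C^+)\ge(1+\frac1{400})\gamma(\mathcal C)$.*

**Proof.** Let $\phi$ be the standard normal density. The interval $[x-a,x+a]$ has Gaussian measure
$$2\phi(x)\int_0^ae^{-v^2/2}\cosh(xv)\,dv\le2\phi(x)\,a\cosh(xa).$$
If $0<a\le200t$, then $a+t\le1$, and extending both ends by $t$ adds at least $2\phi(x)\,te^{-1/2}\cosh(xa)$. The extension therefore multiplies the measure by at least $1+t/(2a)$.

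Let $F_j=1-\gamma(\mathcal C_{jt})/\gamma(\mathcal C)$ be the fraction of the mass on segments with $a<jt$, and let $\sigma=F_1$. If $\sigma>1/200$, then $\gamma(\mathcal C^+)\ge(1+\sigma/2)\gamma(\mathcal C)$, which is the second alternative.

Suppose now that $\sigma\le1/200$. Concavity of $a$ gives $\mathcal C_t\supset\frac1j\mathcal C_{jt}+(1-\frac1j)\mathcal C$. Since $\gamma$ is log-concave,
$$1-F_j\le(1-\sigma)^j\le\frac1{1+j\sigma}.$$
Hence $F_j\ge j\sigma/2$ for $j\le200$.

Passing from $\mathcal C$ to $\mathcal C^*$ discards a fraction $\sigma$ of the mass and extends all the other segments. The relative gain from the extension is at least
$$\sum_{j=2}^{200}\frac{F_j-F_{j-1}}{2j}=\frac12\Big(\frac{F_{200}}{200}-\frac{F_1}2+\sum_{j=2}^{199}\frac{F_j}{j(j+1)}\Big)\ge\frac\sigma4\sum_{j=3}^{200}\frac1j\ge\sigma.$$
This is the first alternative. ∎

We may assume that all $u_i$ are nonzero. Starting from $\mathcal C^{(0)}=\mathcal C$, obtain $\mathcal C^{(i)}$ from $\mathcal C^{(i-1)}$ using $u_i$. Apply the operation $*$ if it does not decrease the measure, and the operation $+$ otherwise. The measure starts at $e^{-k}$ or more and never exceeds one, so $+$ is used at most $k/\log(1+1/400)\le401k$ times.

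The last set is nonempty, symmetric and convex, so it contains the origin. For any $z\in\mathcal C^{(i)}$ there is $\xi_i\in[-1,1]$ with $z+\xi_iu_i\in\mathcal C^{(i-1)}$, and we can take $\xi_i=\pm1$ if step $i$ used $*$. Working backwards from the origin gives $\sum_i\xi_iu_i\in\mathcal C$. ∎

## C Proof of Theorem 1

We begin with a single block.

**Lemma 4.** *Let $p\ge2$, $S\ge p^2$ and $\mathcal X_p=\{e_i\}_{i\le p}\cup\{(e_i+e_j)/\sqrt2\}_{i<j}$. There are an allocation $\pi$ of size $S$ and a set $\mathcal Y$ of $2^p$ directions such that $f_{\mathcal Y}(\pi)=1$, and every $s$ with $f_{\mathcal Y}(s)\le1$ has $|s|\ge S+cp^{3/2}$.*

*Proof.* Let $q=\binom p2$. For $g\in\mathbb R^q$, let $\Gamma(g)$ be the symmetric matrix with zero diagonal and entries $g_{ij}$ above it.

*Claim: If $E$ is symmetric and $u^\top Eu\ge0$ for all $u\in\{\pm1\}^p$, then $\langle\Gamma(g),E\rangle\le2\|\Gamma(g)\|\operatorname{tr}E$ for all $g$.*

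**Proof.** Assume $g\ne0$ and let $\Gamma=-\Gamma(g)/(2\|\Gamma(g)\|)$. The operator norm is submultiplicative for entrywise products. Expanding the sine in its power series shows that the matrix $R$ with entries $\sin(\frac\pi2\Gamma_{ij})$ has norm at most $\sinh(\pi/4)<1$. So $I+R$ is a correlation matrix.

Let $u$ be the vector of signs of a sample from $\mathcal N(0,I+R)$. For $i\ne j$ we have $\mathbb Eu_iu_j=\frac2\pi\arcsin R_{ij}=\Gamma_{ij}$. Hence $0\le\mathbb E\,u^\top Eu=\operatorname{tr}E+\langle\Gamma,E\rangle$. ∎

For $w\in[0,1)^q$, let $\pi_w$ put weight $w_{ij}$ on $(e_i+e_j)/\sqrt2$ and spread the rest of the budget $S$ evenly over the $e_i$. Then $A=A(\pi_w)$ is positive definite. Define
$$\mathcal Y_w=\big\{Au/\sqrt{u^\top Au}\ :\ u\in\{\pm1\}^p\big\},$$
so that $f_{\mathcal Y_w}(\pi_w)=1$.

Suppose that $t\ge0$ is such that, for every $w$, some $s$ has $f_{\mathcal Y_w}(s)\le1$ and $|s|\le S+t$. It suffices to show that $t\ge cp^{3/2}$.

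Fix $w$ and such an $s$, and let $E=A(s)-A$. For the direction $y$ built from $u$, the Cauchy–Schwarz inequality gives
$$u^\top Au=(u^\top y)^2\le\|y\|^2_{A(s)^{-1}}\,u^\top A(s)u\le u^\top A(s)u.$$
So the claim applies to $E$. All probes are unit vectors, which gives $\operatorname{tr}E=|s|-S\le t$. If $s_{ij}$ is the number of measurements of $(e_i+e_j)/\sqrt2$, then $2E_{ij}=s_{ij}-w_{ij}$. By the claim, the vector $(s_{ij}-w_{ij})_{i<j}$ lies in the compact convex set
$$\mathcal C=\{x\in\mathbb R^q:\ g^\top x\le2t\|\Gamma(g)\|\text{ for all }g\}.$$
Since $w$ was arbitrary, the integer translates of $\mathcal C$ cover $\mathbb R^q$. Hence $\mathrm{vol}(\mathcal C)\ge1$.

Let $g$ be standard Gaussian and let $B_2^q$ be the unit ball. Urysohn's inequality gives
$$2t\,\mathbb E\|\Gamma(g)\|\ \ge\ \mathbb E\max_{x\in\mathcal C}g^\top x\ \ge\ \Big(\frac{\mathrm{vol}\,\mathcal C}{\mathrm{vol}\,B_2^q}\Big)^{1/q}\mathbb E\|g\|\ \ge\ cq.$$
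The standard estimate $\mathbb E\|\Gamma(g)\|\le C\sqrt p$ now yields $t\ge cp^{3/2}$. ∎

To prove the theorem, let $p=\lfloor\min\{\log_2(m/d),d,T/d\}\rfloor$.

**Case $p\ge2$.** Here $H\le d\sqrt{p+1}$. Place $b=\lfloor d/p\rfloor\ge d/(2p)$ copies of the instance of Lemma 4 on disjoint sets of coordinates, each with budget $S=T/b\ge p^2$. Add the basis vectors of the unused coordinates as probes of weight zero. Then
$$|\mathcal X|+|\mathcal Y|\le d\Big(\frac{p+1}2+\frac{2^p}p\Big)\le d2^p\le m.$$
All design matrices are block diagonal, so $f_{\mathcal Y}(s)\le1$ forces $|s|\ge T+bcp^{3/2}\ge T+cd\sqrt p/2$.

**Case $p<2$.** Here $H\le\sqrt2\,d$. Take $\mathcal X=\{e_1,\dots,e_d\}$, $\pi=(T-\frac{d-1}4,\frac14,\dots,\frac14)$ and $\mathcal Y=\{\pi/\sqrt T\}$. Then $f_{\mathcal Y}(s)=\sum_j\pi_j^2/(Ts_j)$, and $f_{\mathcal Y}(\pi)=1$. If $f_{\mathcal Y}(s)\le1$, then every $s_j\ge1$ and $s_1\ge\pi_1^2/T\ge T-(d-1)/2$. Hence $|s|\ge T+(d-1)/2$. ∎

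## D Proof of Theorem 2

**The instance.** Note that $H\le T$, and that $H(d-1,K-1,T')\ge cH$ for all $T'\in[T/2,T]$. Choose a small universal $c_0\le1/2$ and set
$$\eta=\frac{c_0H}{2T},\qquad T'=T-c_0H=(1-2\eta)T,\qquad N=T+2c_0H\le2T.$$
Theorem 1 gives $\mathcal X_0,\mathcal Y\subset\mathbb R^{d-1}$ with $|\mathcal X_0|+|\mathcal Y|\le K-1$, and $\pi$ of size $T'$ with $f_{\mathcal Y}(\pi)=1$, such that
$$f_{\mathcal Y}(s)>1\quad\text{whenever }|s|\le N.\tag{6}$$

Let $\alpha\in(0,1)$ be small and independent of $\delta$. The arms are
$$z_*=(0,1),\qquad z_y=(\alpha y,1-\alpha^2)\ \ (y\in\mathcal Y),\qquad(x,0)\ \ (x\in\mathcal X_0).$$
Let $\theta_0=\sqrt{1-\eta}\,e_d/\alpha$. Write $L=\log(1/\delta)$ and $a=\sqrt{2(1-\eta)L}$, so that $\theta^*=ae_d/\alpha$. The best arm is $z_*$. Each $z_y$ has gap $a\alpha$, and each $(x,0)$ has gap $a/\alpha$.

**The value of $\psi^*$.** Divided by their gaps, the differences $z_*-z$ are $(-y,\alpha)/a$ and $\alpha(-x,1)/a$. Put weight $\pi_x+\alpha$ on each $(x,0)$ and weight $\alpha$ on $z_*$. The two kinds of direction then have variance at most $(1+\alpha)/a^2$ and $2\alpha/a^2$, respectively. Therefore
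$$2\psi^*L\le\frac{(T'+K\alpha)(1+\alpha)}{1-\eta},$$
which is at most $T$ for small $\alpha$.

**One alternative for each vector of counts.** Let $s$ be a vector of pull counts with $|s|\le N$, and let $s_0$ be its restriction to $\mathcal X_0$. By (6) there are $y\in\mathcal Y$ and $v\in\mathbb R^{d-1}$, depending only on $s_0$, with $y^\top v>1$ and $v^\top A(s_0)v<1$.

The remaining arms contribute $O(\alpha^2)$ to $(v,0)^\top A(s)(v,0)$. There are finitely many $s$, so for small $\alpha$ this quadratic form is below $1$ for all of them.

Let $\theta_s=\theta^*+a(v,0)$. Then
$$(z_y-z_*)^\top\theta_s=a\alpha(y^\top v-1)>0,\qquad\kappa:=\tfrac12(\theta_s-\theta^*)^\top A(s)(\theta_s-\theta^*)<(1-\eta)L.$$
Both inequalities are strict, so we may perturb $\theta_s$ to make its best arm unique.

**Change of measure.** Generate the rewards of each arm in advance. Let $\mathcal E_s$ be the event that the algorithm stops with counts $s$ and returns $z_*$. This event depends only on the algorithm's own randomness and on the first $s_z$ rewards of each arm $z$. The $\delta$-PAC property gives $\mathbb P_{\theta_s}(\mathcal E_s)\le\delta$.

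Under $\theta^*$, the log-likelihood ratio of those rewards against $\theta_s$ has law $\mathcal N(\kappa,2\kappa)$. Splitting according to whether it exceeds $(1-\eta/2)L$ gives
$$\mathbb P_{\theta^*}(\mathcal E_s)\le e^{(1-\eta/2)L}\delta+e^{-\eta^2L/16}\le2e^{-\eta^2L/16}.$$
There are at most $(K+1)^{2T}$ vectors $s$, so
$$\mathbb P_{\theta^*}(\tau\le N)\le\delta+2(K+1)^{2T}e^{-\eta^2L/16}.$$
The right side tends to zero with $\delta$.

The assumption on $\delta$ gives $\eta^2L\ge(c_0^2C/4)\,T\log K$. Also $\eta\ge c_0/T$, since $H\ge2$. For $C$ large, the right side is therefore at most $\eta$. We conclude that
$$\mathbb E_{\theta^*}[\tau]\ge(1-\eta)N\ge N-2\eta T=T+c_0H.\qquad∎$$

## E Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* Let $R_1=\frac d\epsilon\sqrt{\min\{\log(2+m/d),d\}}$, $R_2=d/\epsilon^2$ and $R=\min\{R_1,R_2\}$. We must show that $r=\Theta(R)$. Put $T=N/(1+\epsilon)\in[N/2,N]$, and observe that
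$$\frac{H(d,m,T)}{\epsilon T}=\min\big\{R_1/T,\ \sqrt{R_2/T}\big\}.$$
If $N\ge CR$ with $C$ large, then $T\ge d$ and this ratio is small. Theorem 3 then rounds $T\lambda$ with at most $T+\epsilon T=N$ measurements, and adding more does no harm.

Now take $c$ small. If $cR\ge2d$, let $N=\lfloor cR\rfloor$. Then $T\ge d$ and the ratio is large, so Theorem 1 shows that this $N$ fails. If $cR<2d$, it suffices that $r\ge d$. This holds because the direction in the second case of Appendix C has infinite variance under fewer than $d$ measurements. ∎

*Proof of Proposition 1.* We follow the explore-then-verify scheme of Karnin [11]. Let $L=\log(1/\delta)$ and $b=\sqrt{2\log(2/\delta)}$.

1. Measure $d$ linearly independent probes once each, and let $\tilde\theta$ be the least squares estimate. Let $\tilde z$ be its best item, and let $\tilde\Delta_z=(\tilde z-z)^\top\tilde\theta$.
2. Find a smallest $s$ such that $b\|\tilde z-z\|_{A(s)^{-1}}\le(1-L^{-1/4})\tilde\Delta_z$ for all $z\ne\tilde z$.
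3. Take fresh measurements according to $s$, with least squares estimate $\hat\theta$. Return $\tilde z$ if $(\tilde z-z)^\top\hat\theta>b\|\tilde z-z\|_{A(s)^{-1}}$ for all $z\ne\tilde z$.
4. If no such $s$ exists or the test fails, run any $\delta/2$-PAC algorithm, such as RAGE.

If $\tilde z\ne z_*$, the comparison with $z_*$ in Step 3 succeeds with probability at most $\delta/2$. So the algorithm is $\delta$-PAC.

Now let $\delta\to0$. The true gaps $\Delta_z$ are of order $\sqrt L$, while $\tilde\theta-\theta^*$ is bounded in probability. Hence $\tilde z=z_*$ with probability tending to one, and $\tilde\Delta_z/\Delta_z=1+O_P(L^{-1/2})$.

Let $\lambda^*$ attain $\psi^*$. With probability tending to one, the fractional allocation $(T+1)\lambda^*$ meets the constraints of Step 2. Theorem 3 then gives $|s|\le T+1+CH(d,|\mathcal Z|,T+1)$.

Each estimate in Step 3 has standard deviation at most $\tilde\Delta_z/b$, so it equals $\tilde\Delta_z(1+O_P(L^{-1/2}))$. Its threshold is at most $(1-L^{-1/4})\tilde\Delta_z$, so the test succeeds with probability tending to one. In that case $\tau=d+|s|\le T+CH(d,|\mathcal Z|,T)$. ∎
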